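# An Elementary Convergence Proof for a Strictly Feasible Newton-Type Method for Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main local convergence theorem for Kanzow's strictly feasible Newton-type method for mixed complementarity problems with a continuously differentiable mapping. The theorem says that an infinite sequence of iterates which accumulates at a strongly regular solution converges to it Q-superlinearly, and Q-quadratically if the Jacobian is locally Lipschitzian. Our proof consists of an error bound and an estimate for a single step, both obtained by elementary calculus. It uses neither semismoothness nor a nonsmooth inverse function theorem, and it works under the weaker assumption of b-regularity.

**Key Words.** Mixed complementarity problems, Fischer–Burmeister function, active set identification, b-regularity, quadratic convergence.

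## 1 Introduction

Consider a box $[l,u]\subseteq\mathbb R^n$ with $-\infty\le l_i<u_i\le+\infty$, and a mapping $F$ into $\mathbb R^n$ which is continuously differentiable on an open set containing this box. A point $x^*\in[l,u]$ solves the *mixed complementarity problem* (MCP) if, for every $i$,

$$
F_i(x^*)>0\ \Longrightarrow\ x_i^*=l_i,\qquad F_i(x^*)<0\ \Longrightarrow\ x_i^*=u_i. \tag{1}
$$

Kanzow [9] proposed a method for the MCP which stays in the interior of the box and solves one reduced linear system per iteration. His main local result [9, Theorem 4.10] concerns a run which accumulates at a strongly regular solution. Such a run converges, eventually takes only Newton-type steps, and does so at a superlinear or quadratic rate.

The only proof of this theorem that we know of is the one in [9]. It passes through seven auxiliary results (4.3–4.9 there). These and the final argument rely on the semismoothness of a reformulation $\Phi(x)=0$ of the MCP, the nonsingularity of all generalized Jacobians of $\Phi$ at the solution [7], an error bound for semismooth equations, a convergence lemma of Moré and Sorensen, and Clarke's inverse function theorem.

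We prove the whole theorem, for the unchanged algorithm, without any of these tools. Three observations make this possible.

- The required error bound is needed at interior points only. There it follows from a scalar inequality and the inversion of one principal submatrix of $F'(x^*)$.
- Near the solution, the linear system involves only components of $\Phi$ which are smooth around $x^*$. The classical Newton estimate therefore applies.
- One iterate close to $x^*$ forces all later ones to be closer still. Convergence of the sequence needs no separate proof, and the line search steps need no analysis beyond their feasibility.

The individual ideas have precedents. The scalar inequality is a crude form of one due to Tseng [12, Lemma 3.1]. The identification of active indices by the square root of a residual comes from Facchinei, Fischer and Kanzow [5], and we use it as in [9]. The notion of b-regularity appears in Pang and Gabriel [10]. Local steps which converge under b-regularity were combined with the Fischer–Burmeister merit function in [6, 4]. Inverting principal submatrices is a standard way to obtain error bounds; see [11, Lemma 3.6] for a recent instance.

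Closest in spirit is the work of Daryina, Izmailov and Solodov [2, 3]. They also pass to a smooth system after identifying the active indices, and they obtain superlinear convergence of a different method under very weak assumptions. The trapping argument in the third observation is likewise familiar from hybrid Newton methods. Our contribution is to combine these ideas into a short, self-contained proof for the method of [9].

Section 2 contains the reformulation and the regularity conditions. The algorithm is recalled in Section 3, and the theorem is proved in Section 4. Section 5 comments on the assumptions.

As for notation, $\|\cdot\|$ is the Euclidean norm, $(l,u)$ is the interior of the box, and $[\,\cdot\,]_+$ is the projection onto $[l,u]$. Index sets used as subscripts select subvectors and submatrices. An empty matrix has determinant one. The symbols $o$ and $O$ refer to the limit $x\to x^*$.

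## 2 Preliminaries

Let
$$
\phi(a,b):=\sqrt{a^2+b^2}-a-b
$$
be the Fischer–Burmeister function [8], extended by its limit $\phi(+\infty,b):=-b$. With this convention, the four cases in the definition of the operator $\Phi$ from [1, 9] become the single formula

$$
\Phi_i(x):=\phi\bigl(x_i-l_i,\ \phi(u_i-x_i,\,-F_i(x))\bigr).
$$

We also put
$$
\Psi(x):=\tfrac12\|\Phi(x)\|^2,\qquad m_i(x):=\min\{x_i-l_i,\ u_i-x_i\}.
$$

Given a solution $x^*$, we write

$$
M:=F'(x^*),\qquad I:=\{i\mid l_i<x_i^*<u_i\},\qquad Z:=\{i\mid F_i(x^*)=0\}.
$$

Then $I\subseteq Z$ by (1). Let $B:=Z\setminus I$.

**Definition 2.1** *A solution $x^*$ is*

*(a) strongly regular if $M_{II}$ is nonsingular and all principal minors of $S:=M_{BB}-M_{BI}M_{II}^{-1}M_{IB}$ are positive;*

*(b) b-regular if $M_{JJ}$ is nonsingular whenever $I\subseteq J\subseteq Z$.*

Part (a) is the definition used in [9]. It implies (b), since Schur's determinant formula gives
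$$
\det M_{JJ}=\det M_{II}\cdot\det S_{J\setminus I,\,J\setminus I}.
$$

The following lemma collects all that we need to know about $\Phi$.

**Lemma 2.2** *Let $x^*$ solve the MCP.*

*(a) There is an $L>0$ with $\|\Phi(x)\|\le L\|x-x^*\|$ for all $x$ near $x^*$.*

*(b) For all $x\in(l,u)$ and all $i$, we have $\min\{m_i(x),|F_i(x)|\}\le4|\Phi_i(x)|$.*

*(c) $\Phi$ is continuously differentiable on $(l,u)$. The mapping $G:=\Phi_I$ is continuously differentiable around $x^*$, and $G'(x^*)=-F_I'(x^*)$. If $F'$ is Lipschitzian around $x^*$, then so is $G'$.*

**Proof.** (a) Since $\phi$ is Lipschitzian, $\Phi$ is locally Lipschitzian, so it suffices to check that $\Phi(x^*)=0$. Note that $\phi(a,0)=0$ for $0\le a\le+\infty$, and $\phi(0,b)=0$ for $b\ge0$. If $F_i(x^*)\le0$, then (1) shows that the inner $\phi$ in $\Phi_i(x^*)$ vanishes, and hence so does the outer one. If $F_i(x^*)>0$, then the inner value is positive and $x_i^*=l_i$, so again $\Phi_i(x^*)=0$.

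(b) For $0<a<+\infty$ and $b\in\mathbb R$,
$$
|\phi(a,b)|=\frac{2a|b|}{\sqrt{a^2+b^2}+a+b}\ge\frac{a|b|}{a+|b|}\ge\tfrac12\min\{a,|b|\}.
$$
The resulting inequality also holds for $a=+\infty$. Apply it once to the inner and once to the outer $\phi$.

(c) The function $\phi$ is $C^\infty$ on the half-plane $a>0$, and its gradient at $(a,0)$ is $(0,-1)$. Similarly, $\phi(+\infty,\cdot)$ is linear with derivative $-1$. Both first arguments in $\Phi_i(x)$ are positive if $x\in(l,u)$, and also if $i\in I$ and $x$ is near $x^*$. For $i\in I$, both second arguments vanish at $x^*$. All assertions now follow from the chain rule. $\square$

## 3 Algorithm

The following is Algorithm 3.1 of [9]. Here $\partial\Phi$ denotes Clarke's generalized Jacobian, which reduces to $\{\Phi'(x)\}$ wherever $\Phi$ is continuously differentiable.

**Algorithm 3.1**

**(S.0)** Fix $x^0\in(l,u)$ and parameters $\beta,\sigma,\tau,\omega\in(0,1)$, $\gamma,\rho,c,p_2>0$, $p_1>1$ and $0<\delta<\frac12\min_i(u_i-l_i)$. Put $k:=0$.

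**(S.1)** Stop if $x^k$ is stationary for the minimization of $\Psi$ over $[l,u]$.

**(S.2)** Put
$$
\delta_k:=\min\{\delta,\ c\sqrt{\|\Phi(x^k)\|}\},\qquad \tau_k:=\max\{\tau,\ 1-\|\Phi(x^k)\|\}.
$$
Let $\mathcal A_k:=\{i\mid m_i(x^k)\le\delta_k\}$, and let $\mathcal I_k$ be its complement.

**(S.3)** Take $H^k\in\partial\Phi(x^k)$. For $i\in\mathcal A_k$, define $d_i^k$ so that $x_i^k+d_i^k$ is the unique bound, $l_i$ or $u_i$, within distance $\delta_k$ of $x_i^k$. Obtain the other components from
$$
H^k_{\mathcal I_k\mathcal I_k}d^k_{\mathcal I_k}=-\Phi_{\mathcal I_k}(x^k)-H^k_{\mathcal I_k\mathcal A_k}d^k_{\mathcal A_k}. \tag{2}
$$
If (2) has no solution, go to (S.6).

**(S.4)** If
$$
x^k+\tau_kd^k\in(l,u)\quad\text{and}\quad\|\Phi(x^k+\tau_kd^k)\|\le\omega\|\Phi(x^k)\|, \tag{3}
$$
put $x^{k+1}:=x^k+\tau_kd^k$ and go to (S.7).

**(S.5)** Let $s^k:=[x^k+d^k]_+-x^k$. If
$$
\nabla\Psi(x^k)^Ts^k\le-\rho\max\{\|s^k\|^{p_1},\|\Phi(x^k)\|^{p_2}\},
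$$
put $x^{k+1}:=x^k+t_ks^k$ and go to (S.7). Here $t_k$ is the largest $t\in\{\tau_k,\tau_k\beta,\tau_k\beta^2,\dots\}$ with
$$
\Psi(x^k+ts^k)\le\Psi(x^k)+\sigma t\nabla\Psi(x^k)^Ts^k.
$$

**(S.6)** Let $s^k:=[x^k-\gamma\nabla\Psi(x^k)]_+-x^k$ and $x^{k+1}:=x^k+t_ks^k$, with $t_k$ chosen by the same rule.

**(S.7)** Increase $k$ by one and return to (S.1).

As in [9], we consider runs which do not terminate. Every iterate of such a run satisfies
$$
x^k\in(l,u),\qquad\Phi(x^k)\ne0,\qquad H^k=\Phi'(x^k). \tag{4}
$$
Indeed, suppose that $x^k\in(l,u)$. Then $H^k=\Phi'(x^k)$ by Lemma 2.2 (c). Moreover $\Phi(x^k)\neq0$, since a zero of $\Phi$ minimizes $\Psi$ and would stop the algorithm. Hence $\tau_k<1$. The next iterate either passes the test (3) or has the form $(1-t_k)x^k+t_k\bar x$ with $\bar x\in[l,u]$ and $0<t_k<1$. In both cases it lies in $(l,u)$, so (4) follows by induction.

## 4 Convergence Properties

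We begin with the error bound.

**Proposition 4.1** *If $x^*$ is a b-regular solution, then there is a $\kappa>0$ such that*
$$
\|x-x^*\|\le\kappa\|\Phi(x)\|
$$
*for all $x\in(l,u)$ near $x^*$.*

**Proof.** Write $e:=x-x^*$ and $r:=\|\Phi(x)\|$. Let
$$
J:=\{i\mid |F_i(x)|\le m_i(x)\},
$$
and let $K$ be its complement. For $i\in I$ we have $|F_i(x^*)|=0<m_i(x^*)$, whereas for $i\notin Z$ we have $|F_i(x^*)|>0=m_i(x^*)$. By continuity, $I\subseteq J\subseteq Z$ for $x$ near $x^*$.

In particular, if $i\in K$, then $x_i^*$ is one of the two bounds. For $x$ near $x^*$ it is the bound nearer to $x_i$, so $|e_i|=m_i(x)$. Lemma 2.2 (b) therefore gives
$$
\|F_J(x)\|\le4r,\qquad\|e_K\|\le4r.
$$
Since $F_J(x^*)=0$, the differentiability of $F$ yields
$$
M_{JJ}e_J=F_J(x)-M_{JK}e_K+o(\|e\|)=O(r)+o(\|e\|).
$$
Only finitely many matrices $M_{JJ}$ can occur, and each is nonsingular. Hence $\|e\|\le Cr+o(\|e\|)$ with $C$ independent of $x$. Near $x^*$ the last term is at most $\|e\|/2$, so $\kappa:=2C$ will do. $\square$

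Next we examine one iteration. For any $x\in(l,u)$ with $\Phi(x)\ne0$, let $\delta_x$, $\tau_x$ and $d$ be the quantities which (S.2) and (S.3) produce when $x^k=x$.

**Lemma 4.2** *Let $x^*$ be a b-regular solution. For all $x\in(l,u)$ near $x^*$ with $\Phi(x)\ne0$, the system (2) has a unique solution, and $y:=x+\tau_xd$ passes the test (3). Moreover,*
$$
\|y-x^*\|=o(\|x-x^*\|).
$$
*If $F'$ is Lipschitzian around $x^*$, then $\|y-x^*\|=O(\|x-x^*\|^2)$.*

**Proof.** Again write $e:=x-x^*$ and $r:=\|\Phi(x)\|$. By Lemma 2.2 (a), both $r$ and $\delta_x$ tend to zero as $x\to x^*$. Proposition 4.1 then gives, for $x$ near $x^*$,
$$
\|e\|\le\kappa r\le c\sqrt r=\delta_x.
$$
Consequently, a bound $b\in\{l_i,u_i\}$ lies within distance $\delta_x$ of $x_i$ if and only if $b=x_i^*$. The "if" part is the inequality just shown, and the "only if" part holds because $\delta_x\to0$. Thus the inactive set chosen in (S.2) is $I$, and $x_i+d_i=x_i^*$ for all $i\notin I$.

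With $G=\Phi_I$, the system (2) now reads $G'(x)d=-G(x)$. Its matrix $\Phi'(x)_{II}$ tends to $-M_{II}$ by Lemma 2.2 (c), and so has a uniformly bounded inverse near $x^*$. Hence $d$ exists and is unique.

Put $z:=x+d$. Since $z-x^*=e+d$ vanishes outside $I$, and $G(x^*)=0$, we obtain
$$
\Phi'(x)_{II}\,(z-x^*)_I=G'(x)e-G(x)=\int_0^1\bigl[G'(x)-G'(x^*+te)\bigr]e\,dt.
$$
By Lemma 2.2 (c), it follows that $\|z-x^*\|=o(\|e\|)$, and that $\|z-x^*\|=O(\|e\|^2)$ in the Lipschitzian case. In particular, $z\in[l,u]$ for $x$ near $x^*$: its components outside $I$ equal those of $x^*$, and the others tend to interior values.

Finally, $y=(1-\tau_x)x+\tau_xz$, where $\tau_x>0$ and $0<1-\tau_x\le r\le L\|e\|$. Hence $y\in(l,u)$ and
$$
\|y-x^*\|\le\|z-x^*\|+L\|e\|^2,
$$
which proves both estimates. Using Lemma 2.2 (a) and Proposition 4.1 once more, we get
$$
\|\Phi(y)\|\le L\|y-x^*\|=o(\|e\|)=o(r).
$$
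Thus $\|\Phi(y)\|\le\omega r$ for $x$ near $x^*$, and (3) holds. $\square$

Since strong regularity implies b-regularity, the next result contains [9, Theorem 4.10].

**Theorem 4.3** *Suppose that Algorithm 3.1 generates an infinite sequence $\{x^k\}$, and that one of its accumulation points is a b-regular solution $x^*$ of the MCP. Then:*

*(a) $x^k\to x^*$.*

*(b) For all large $k$, the direction $d^k$ from (S.3) exists and is accepted in (S.4).*

*(c) The convergence is Q-superlinear.*

*(d) The convergence is Q-quadratic if $F'$ is Lipschitzian around $x^*$.*

**Proof.** By (4) and Lemma 4.2, there is an open ball $U$ centred at $x^*$ with the following property: whenever $x^k\in U$, the step is accepted in (S.4) and
$$
\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|.
$$
Some iterate lies in $U$, because $x^*$ is an accumulation point. By induction, all later iterates lie in $U$, and (a) and (b) follow. Statements (c) and (d) are then the two estimates of Lemma 4.2 with $x=x^k$ and $y=x^{k+1}$. $\square$

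## 5 Concluding Remarks

The hypothesis of Theorem 4.3 is strictly weaker than that of [9]. For $n=1$, $[l,u]=[0,+\infty)$ and $F(x)=-x$, the solution $x^*=0$ is b-regular but not strongly regular. Here $\Phi(x)=\sqrt2\,|x|$, so $0\in\partial\Phi(x^*)$ and $\Phi$ is not locally invertible. The nonsingularity and inversion results used in [9] are therefore unavailable, while the proof above applies unchanged.

Regularity entered our argument only through the error bound of Proposition 4.1 and the nonsingularity of $M_{II}$. These two properties may thus replace b-regularity in Theorem 4.3. Likewise, (S.5) and (S.6) entered only through (4), so any other safeguard which keeps the iterates strictly feasible has the same local theory. The particular form of these two steps matters for the separate global result [9, Theorem 4.2], which we have neither used nor reproved.
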